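\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PW}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Unlimited Sampling Beyond Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analog-to-digital converter sees its input through a nonlinear operator that may clip, fold, compress, or quantize it. Real finite-energy bandlimited signals are known to be determined by their nonlinear samples at every rate above the Nyquist rate, provided that the operator is invertible around zero. In this paper, we replace invertibility by a weaker condition, which is also necessary for memoryless operators that are continuous or monotone near zero. Let $r(x)$ be the largest distance between two inputs in $[-x,x]$ that have the same output. If $\int_0^1\sqrt{\log_+(1/r(x))}\,\mathrm{d}x$ diverges, then the signal is determined on every separated sampling set whose lower Beurling density exceeds the Nyquist rate. This covers certain quantizers with countably many levels, which are invertible on no interval. If the integral converges, then an operator that is monotone near zero fails at all rates. One that is continuous near zero fails at all rates below twice the Nyquist rate, and the factor two is sharp. For operators that are continuous or monotone everywhere, and rates strictly between one and two times the Nyquist rate, we also find the worst-case ambiguity under an energy bound, up to constant factors in the ambiguity and the energy. Finally, when the integral diverges, we show that minimum-energy recovery converges as the number of samples grows and the input noise vanishes.
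\end{abstract}

\section{Introduction}
Digital processing of an analog signal starts from its samples. For a bandlimited signal of finite energy, exact samples at the Nyquist rate carry all the information. An analog-to-digital converter (ADC) does not deliver exact samples, because both its dynamic range and its resolution are limited. It is therefore important to know which nonlinear distortions can be undone by sampling slightly faster than the Nyquist rate.

The classical results concern invertible distortions. Landau and Miranker \cite{landau} recovered a bandlimited signal after monotone companding and lowpass filtering, under conditions on the slope of the compander. In \emph{unlimited sampling}, Bhandari et al. \cite{bkr} fold the signal by a modulo operation, which is not invertible. Bhandari and Krahmer \cite{bk}, and Romanov and Ordentlich \cite{ro}, showed that folded samples still determine a finite-energy signal at any rate above the Nyquist rate.

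Azar, Mulleti, and Eldar \cite{ame} observed that the particular form of the folding is irrelevant. Their operator is continuous and invertible on the dynamic range $[-\lambda,\lambda]$ and arbitrary outside it. Their main theorem states that uniform samples of its output identify all finite-energy bandlimited signals if and only if the rate exceeds the Nyquist rate. This is the theorem that we improve.

More recently, Romero and Shafkulovska \cite{rs} extended identifiability from modulo samples to every separated set whose lower Beurling density exceeds the Nyquist rate. They also proved that unfolding is Lipschitz stable under an energy bound, and unstable on uniform grids without one. Stability of declipping and unfolding in finite dimensions is studied in \cite{alharbi,abdalla}.

These identifiability theorems rest on one fact: a finite-energy signal eventually stays in an interval on which the operator is injective, so that all but finitely many samples are known exactly. When the operator is not injective near zero, the known guarantees are weaker. For the rectifier $x\mapsto|x|$, Thakur \cite{thakur} obtained recovery up to sign above twice the Nyquist rate. For a uniform quantizer, oversampling reduces the error \cite{thao} but does not remove it. In summary, invertibility near zero is known to suffice. To our knowledge, it has not been determined whether it is needed, or what should replace it.

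In this paper, we answer this question for all memoryless operators that are continuous or monotone near zero. We measure the loss of invertibility at amplitude $x$ by a single number $r(x)$. Every rate above the Nyquist rate suffices if and only if $\sqrt{\log_+(1/r(x))}$ is not integrable at zero. The sufficient part needs no regularity of the operator and allows nonuniform sampling. It therefore contains, for real signals, the sufficiency statement of \cite{ame} and the identifiability result \cite[Corollary~2.3]{rs}. It also applies when no nonzero sample is known exactly. A quantitative version bounds the distance between two signals of bounded energy that have the same nonlinear samples. Below twice the Nyquist rate, this bound has a matching converse for every continuous or monotone operator.

Our proofs build on the classical principle that a bandlimited function cannot decay too quickly \cite{levinson,koosis}. Finite energy gives no rate of decay in time, only a rate for the samples sorted by size. The main step is thus a version of this principle for sorted samples. The counterexamples use Ingham's products of sinc functions \cite{ingham} and a splitting of the samples that is familiar from phase retrieval \cite{bce,thakur}. They also use a quantitative form of Hopf's argument on horizontal chords \cite{hopf}.

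Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:theory} states the main results. Recovery and noise are treated in Section~\ref{sec:algo}. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. The main proofs are in the Appendix.

All signals are real-valued. We write $\B_\sigma$ for the entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. The finite-energy signals bandlimited to $[-\omega_m,\omega_m]$ form the space $\PW=L^2(\R)\cap\B_{\omega_m}$. We put $\sinc(x)=\sin(\pi x)/(\pi x)$ and $\log_+=\max(\log,0)$, with $\log_+(\eps/0)=\infty$ for $\eps>0$. Lebesgue measure and cardinality are denoted by $|\cdot|$ and $\#$. The letters $c$ and $C$ stand for positive constants that depend only on $\omega_m$ and the sampling set, and may change from line to line.

\section{Problem Statement}
\label{sec:problem}
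\subsection{Preliminaries}
A \emph{sampling set} is a sequence $\T=\{t_n\}_{n\in\Z}$ with $\inf_n(t_{n+1}-t_n)>0$. Its lower Beurling density is
\[
D^-(\T)=\lim_{L\to\infty}\inf_{t\in\R}\frac{\#(\T\cap[t,t+L])}{L},
\]
and its upper density $D^+(\T)$ is defined with a supremum instead. The lower and upper oversampling factors are $\OF^\pm=\pi D^\pm(\T)/\omega_m$. For uniform sampling, $t_n=nT_s$, both equal $\pi/(\omega_mT_s)$.

An \emph{operator} is any function $\G:\R\to\R$, applied to each sample. We define its \emph{resolution} at amplitude $x>0$ by
\begin{equation}
r(x)=\sup\{|a-b|:\ a,b\in[-x,x],\ \G(a)=\G(b)\}.
\label{eq:r}
\end{equation}
This function is nondecreasing, and $r(x)\le 2x$. For the operators of \cite{ame}, including clipping, companding, and modulo, $r(x)=0$ when $x<\lambda$. For a quantizer, $r(x)$ is the width of the largest cell within $[-x,x]$.

For nondecreasing $\varrho:(0,\infty)\to[0,\infty]$ and $\eps>0$, let
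\begin{equation}
J_\varrho(\eps)=\int_0^\infty\sqrt{\log_+\frac{\eps}{\varrho(x)}}\dd x,
\label{eq:J}
\end{equation}
and let $J_\varrho(0)=0$. We write $J=J_r$ and define its generalized inverse by
\[
\Psi(R)=\sup\{\eps\ge0:\ J(\eps)\le R\},\qquad R>0.
\]
Since $r(x)\le\eps/e$ for $x\le\eps/(2e)$, we always have
\begin{equation}
J(\eps)\ge\eps/(2e).
\label{eq:Jlow}
\end{equation}

\subsection{Problem Formulation}
Two signals $f_1,f_2\in\PW$ cannot be told apart if
\begin{equation}
\G(f_1(t_n))=\G(f_2(t_n))\quad\text{for all }n\in\Z.
\label{eq:same}
\end{equation}
We call the pair $(\G,\T)$ \emph{identifying} if \eqref{eq:same} forces $f_1=f_2$. More generally, the \emph{worst-case ambiguity} is
\[
\mathcal{A}(R)=\sup\|f_1-f_2\|_\infty,
\]
where the supremum is over all $f_1,f_2\in\PW$ that satisfy \eqref{eq:same} and $\|f_1\|_2,\|f_2\|_2\le R$. We ask which operators are identifying at rates close to the Nyquist rate, and how large $\mathcal{A}(R)$ is for the others.

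\section{Theoretical Guarantees}
\label{sec:theory}
The answer to the first question is governed by the condition
\begin{equation}
\int_0^1\sqrt{\log_+\frac1{r(x)}}\dd x=\infty .
\label{eq:star}
\end{equation}
Because $r$ is monotone, \eqref{eq:star} depends only on the behavior of $\G$ in an arbitrarily small neighborhood of zero.

\begin{thm}[Identifiability without invertibility]
\label{thm:main}
Let $\G$ be an operator and $\T$ a sampling set.
\begin{enumerate}
\item[(a)] If \eqref{eq:star} holds and $\OF^->1$, then $(\G,\T)$ is identifying.
\item[(b)] If \eqref{eq:star} fails, $\G$ is continuous on a neighborhood of zero, and $\OF^+<2$, then $(\G,\T)$ is not identifying.
\item[(c)] If \eqref{eq:star} fails and $\G$ is monotone on a neighborhood of zero, then $(\G,\T)$ is not identifying, whatever the density of $\T$.
\item[(d)] The number $2$ in (b) cannot be increased. The continuous operator $\G(x)=x^2+xe^{-1/x^2}$, with $\G(0)=0$, violates \eqref{eq:star} and is identifying whenever $\OF^->2$.
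\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

For uniform sampling, this tells us exactly when the conclusion of \cite[Theorem~1]{ame} is true.

\begin{cor}[Uniform sampling]
\label{cor:uniform}
Let $\G$ be continuous or monotone on a neighborhood of zero, and not injective on $\R$. Then \eqref{eq:star} is equivalent to the following statement: the samples $\{\G(f(nT_s))\}$ identify every $f\in\PW$ if and only if $T_s<\pi/\omega_m$.
\end{cor}
\begin{proof}
Take $a\ne b$ with $\G(a)=\G(b)$. If $T_s\ge\pi/\omega_m$, then $a\sinc(t/T_s)$ and $b\sinc(t/T_s)$ lie in $\PW$ and satisfy \eqref{eq:same}. The case $T_s<\pi/\omega_m$ is covered by Theorem~\ref{thm:main}(a)--(c).
\end{proof}

The operators of \cite{ame} satisfy \eqref{eq:star} trivially, since the integrand is infinite near zero. As in that work, part (a) makes no use of the response to large inputs. The condition also holds when $r(x)\le e^{-1/x^2}$ near zero, whereas it fails when $r(x)\ge e^{-1/x^\beta}$ near zero for some $\beta<2$. Theorem~\ref{thm:main} further reveals a gap. The infimum of the oversampling factors at which uniform sampling is identifying is either $1$ or at least $2$ for a continuous operator. For a monotone operator, it is either $1$ or infinite.

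Parts (a) and (b) are consequences of the following estimate, which is also informative for quantizers with finitely many levels.

\begin{thm}[Worst-case ambiguity]
\label{thm:quant}
Let $\T$ be a sampling set. The following hold for all $R>0$, with constants that are independent of $\G$ and $R$.
\begin{enumerate}
\item[(a)] If $\OF^->1$, then $\mathcal{A}(R)\le C\,\Psi(CR)$ for every operator.
\item[(b)] If $\OF^+<2$, then $\mathcal{A}(R)\ge c\,\Psi(cR)$ for every operator that is continuous on $\R$ or monotone on $\R$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

All of our positive results come from the next lemma, also proved in the Appendix. For $h\in\PW$, let $h_i^*$ denote the $i$th largest of the numbers $|h(t_n)|$.

\begin{lem}[Sorted samples]
\label{lem:key}
Let $\OF^->1$. There is a constant $C_0$, depending only on $\T$ and $\omega_m$, such that every nonzero $h\in\PW$ satisfies
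\begin{equation}
\sum_{k\ge0}2^{-k}\log\frac{\|h\|_\infty}{h^*_{2^k}}\le C_0 .
\label{eq:sorted}
\end{equation}
Moreover, let $\varrho:(0,\infty)\to[0,\infty]$ be nondecreasing, and let $\mathbf{z}=(z_n)\in\ell^2(\Z)$ be nonnegative. If $|h(t_n)|\le\varrho(x)$ whenever $z_n\le x$, then
\begin{equation}
J_\varrho\big(e^{-C_0}\|h\|_\infty\big)\le2\sqrt{C_0}\,\|\mathbf{z}\|_2 .
\label{eq:key}
\end{equation}
\end{lem}

We always apply the lemma with
\begin{equation}
z_n=\max(|f_1(t_n)|,|f_2(t_n)|)
\label{eq:z}
\end{equation}
for two signals $f_1,f_2\in\PW$. By the Plancherel--P\'olya inequality, $\|\mathbf{z}\|_2\le C(\|f_1\|_2+\|f_2\|_2)$.

\section{A Minimum-Energy Recovery Method}
\label{sec:algo}
\subsection{Recovery for a General Operator}
Suppose that we observe
\[
y_n=\G(f(t_n)+v_n),\qquad |n|\le N,
\]
where the input noise satisfies $|v_n|\le\eta$. Following the idea of consistent reconstruction \cite{thao}, let $\hat f$ be any solution of
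\begin{equation}
\begin{split}
&\min_{\phi\in\PW}\ \|\phi\|_2\quad\text{subject to}\\
&\dist\big(\phi(t_n),\G^{-1}(\{y_n\})\big)\le\eta,\quad |n|\le N .
\end{split}
\label{eq:opt}
\end{equation}
The feasible set is weakly closed and contains $f$. Hence a solution exists, and $\|\hat f\|_2\le\|f\|_2$. Orthogonal projection onto the span of the kernels $\sinc(\omega_m(t-t_n)/\pi)$, $|n|\le N$, preserves the constrained samples, so the problem has $2N+1$ unknowns. For monotone $\G$, it is a convex quadratic program. For other operators, we make no claim about its computational cost.

\begin{thm}[Convergence]
Suppose that \eqref{eq:star} holds and $\OF^->1$. For every $f\in\PW$, we have $\|\hat f-f\|_2\to0$ as $N\to\infty$ and $\eta\to0$, uniformly over the admissible noise.
\end{thm}
\begin{proof}
Take $N_i\to\infty$, $\eta_i\to0$, any admissible noises, and corresponding solutions $\hat f_i$. These are bounded in $\PW$. Pass to any weakly convergent subsequence, with limit $f_2$, and put $f_1=f$.

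For fixed $n$, the constraints give numbers $a_i\to f_1(t_n)$ and $b_i\to f_2(t_n)$ with $\G(a_i)=\G(b_i)$. Thus $|f_1(t_n)-f_2(t_n)|\le r(2x)$ whenever $x>0$ and $z_n\le x$. For $\varrho(x)=r(2x)$, condition \eqref{eq:star} gives $J_\varrho(\eps)=\infty$ for all $\eps>0$. Lemma~\ref{lem:key} then forces $f_2=f$.

It follows that the whole sequence converges weakly to $f$. Since $\|\hat f_i\|_2\le\|f\|_2$, it converges in norm.
\end{proof}

\subsection{Robustness for Operators Invertible Near Zero}
For the operators of \cite{ame}, the same lemma gives a bound that is linear in the noise level.

\begin{cor}
\label{cor:noise}
Let $\G$ be injective on $(-\lambda,\lambda)$, let $\OF^->1$, and let $0<\eta<\lambda/2$. Suppose that $f_1,f_2\in\PW$ have norm at most $R$ and that $\G(f_1(t_n)+v_n)=\G(f_2(t_n)+w_n)$ for all $n$, where $|v_n|,|w_n|\le\eta$. Then
\[
\|f_1-f_2\|_\infty\le C\eta\,e^{CR^2/\lambda^2}.
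\]
\end{cor}
\begin{proof}
Apply \eqref{eq:key} to $h=f_1-f_2$, with $\varrho=2\eta$ on $(0,\lambda/2]$ and $\varrho=\infty$ elsewhere. In this case, $J_\varrho(\eps)=(\lambda/2)\sqrt{\log_+(\eps/(2\eta))}$.
\end{proof}

This complements \cite[Theorem~2.2]{rs}, which is an $L^2$ estimate for the modulo operator with an unspecified constant.

\section{Examples}
\label{sec:examples}
\subsection{Quantization Without Loss}
Let $p_1\le p_2\le\cdots$ be nonnegative integers. Split each interval $[2^{-i},2^{-i+1})$, $i\ge1$, into $2^{p_i}$ equal cells. Add the cells $\{0\}$ and $[1,\infty)$, and reflect about zero. The resulting monotone quantizer is a floating-point format with $p_i$ mantissa bits at exponent $-i$. For $2^{-i}\le x<2^{-i+1}$,
\[
2^{-i-1-p_{i+1}}\le r(x)\le2^{-i-p_i}.
\]
Hence \eqref{eq:star} is equivalent to
\[
\sum_{i\ge1}2^{-i}\sqrt{p_i}=\infty .
\]
With $p_i=\lceil4^i/i^2\rceil$, each sample is stored in finitely many bits and no nonzero sample is known exactly. Nevertheless, every signal in $\PW$ is determined at any rate above the Nyquist rate. With $p_i=\lceil4^i/(i+2)^3\rceil$, no sampling set is identifying. The required word lengths grow rapidly, so this example marks a limit of principle and is not a practical design.

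\subsection{A Saturating Uniform Quantizer}
Let $\lambda$ be a positive integer multiple of a step $\Delta$. Take the cells $[i\Delta,(i+1)\Delta)$ within $[-\lambda,\lambda)$, together with $(-\infty,-\lambda)$ and $[\lambda,\infty)$. Then $r(x)=\max\{\min(x,\Delta),x-\lambda\}$. Since $\int_0^\eps\sqrt{\log(\eps/x)}\dd x\le\eps$,
\[
0\le J(\eps)-\lambda\sqrt{\log_+(\eps/\Delta)}\le2\eps .
\]
Suppose that $1<\OF^-\le\OF^+<2$. Theorem~\ref{thm:quant} and \eqref{eq:Jlow} give
\begin{align*}
\mathcal{A}(R)&\ge c\min\{R,\ \Delta e^{cR^2/\lambda^2}\},\\
\mathcal{A}(R)&\le C\min\{R,\ \Delta e^{CR^2/\lambda^2}\}.
\end{align*}
Rounding can be viewed as input noise of size $\Delta$. Letting $\Delta\to0$ therefore shows that, at these rates, the exponent in Corollary~\ref{cor:noise} has the right order for clipping.

\section{Conclusion}
\label{sec:conclusion}
Invertibility near zero is not needed to identify finite-energy bandlimited signals just above the Nyquist rate. Condition \eqref{eq:star} suffices for every memoryless operator, and it is necessary for operators that are continuous or monotone near zero. We have not characterized the operators that are neither, nor the continuous operators that become identifying at twice the Nyquist rate or beyond.

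\appendix
We list the classical facts that we use, then prove the necessary part, and finally the sufficient part.

\begin{enumerate}
\item[(F1)] If $f\in\PW$, then $f(t)\to0$ as $|t|\to\infty$, $\|f\|_\infty\le\sqrt{\omega_m/\pi}\,\|f\|_2$, and $\sum_n f(t_n)^2\le C\|f\|_2^2$. The space $\B_\sigma$ is closed under uniform limits on $\R$, and $\|h'\|_\infty\le\sigma\|h\|_\infty$ for $h\in\B_\sigma$ \cite{boas}.
\item[(F2)] For nonzero $h\in\B_\sigma$ and $y>0$, we have \cite{boas,koosis}
\[
\log|h(\mathrm{j}y)|\le\sigma y+\frac y\pi\int_\R\frac{\log|h(t)|}{t^2+y^2}\dd t .
\]
\item[(F3)] If $D^-(\T)>\sigma/\pi$, there is $K\ge1$ such that $\|h\|_\infty\le K\sup_n|h(t_n)|$ for all $h\in\B_\sigma$ (Beurling; see \cite{beurling,ou}).
\item[(F4)] If $D^+(\T)<\sigma/\pi$, there is $K$ such that every real $\mathbf{c}\in\ell^2(\Z)$ is the sample sequence of some $f\in L^2(\R)\cap\B_\sigma$ with $\|f\|_2\le K\|\mathbf{c}\|_2$ (Kahane and Beurling; see \cite{ou}).
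\item[(F5)] Let $S\subset\R$ be finite and $\gamma>0$. The set of $t$ such that $\#(S\cap[t-\rho,t+\rho])>\gamma\rho$ for some $\rho>0$ has measure at most $6\,\#S/\gamma$. This is the maximal inequality \cite[Theorem~7.4]{rudin}.
\item[(F6)] Nonempty open subsets $U,V$ of a circle of length $u$ satisfy $|U+V|\ge\min(u,|U|+|V|)$ \cite{raikov}. If $|U|+|V|>u$, then $U+V$ is the whole circle, since $U$ meets $w-V$ for every $w$.
\end{enumerate}

We also use Ingham's construction \cite{ingham}. If $\sigma=\pi\sum_i1/|\tau_i|$ is finite, then $\prod_i\sinc(t/\tau_i)$ converges locally uniformly. It belongs to $\B_\sigma$, because $|\sinc(\zeta)|\le e^{\pi|\operatorname{Im}\zeta|}$, and it equals $1$ at zero. On $\R$, each factor has modulus at most $1$, and at most $1/e$ when $|t|\ge|\tau_i|$.

\medskip
\noindent\emph{Necessary Part:}
We first assign a pair of indistinguishable amplitudes to each dyadic time scale.

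\begin{lem}
\label{lem:scales}
Let $\eps>0$ and $J(\eps)<\infty$. For $k\ge0$, there are nonincreasing numbers $x_k>0$, nondecreasing integers $q_k>2k$, and points $-x_k\le a_k<b_k\le x_k$ with $\G(a_k)=\G(b_k)$, such that
\begin{gather}
\sum_k2^kx_k^2\le16J(\eps)^2,\qquad \sum_k2^{-k}q_k\le24,
\label{eq:sums}\\
d_k:=b_k-a_k\ge\eps\,e^{2k-q_k}.
\label{eq:dk}
\end{gather}
\end{lem}
\begin{proof}
Write $J=J(\eps)$ and $W(x)=\sqrt{\log_+(\eps/r(x))}$. The function $W$ is finite and nonincreasing, and it tends to infinity at zero. Hence $\{x>0:W(x)>2^kx/J\}$ is an interval with endpoints $0$ and $\xi_k\in(0,\infty)$, and $\xi_k$ is nonincreasing in $k$. If $x<\xi_k$, then $2^k<JW(x)/x$. Therefore
\begin{align*}
\sum_k2^k\xi_k^2&=\int_0^\infty2x\sum_{k:\,x<\xi_k}2^k\dd x\\
&\le4J\int_0^\infty W(x)\dd x=4J^2 .
\end{align*}
Put $x_k=2\xi_k$. Then $W(x_k)\le2^kx_k/J$, so that $\sum_k2^{-k}W(x_k)^2\le16$. The integers $q_k=\lceil W(x_k)^2\rceil+2k+1$ now satisfy \eqref{eq:sums}. Finally, $r(x_k)\ge\eps e^{-W(x_k)^2}>\eps e^{2k-q_k}$, and \eqref{eq:r} provides $a_k$ and $b_k$.
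\end{proof}

Call $u\ge0$ a \emph{chord length} of $\G$ on $[a,b]$ if $\G(x)=\G(x+u)$ for some $x\in[a,b-u]$. One long chord forces most short lengths to occur.

\begin{lem}
\label{lem:chord}
Let $\G$ be continuous or monotone on $[a,b]$, with $\G(a)=\G(b)$. Let $d=b-a$ and $0<s\le d/2$. The numbers in $(s/2,s)$ that are not chord lengths form a set of measure at most $4s^2/d$.
\end{lem}
\begin{proof}
A monotone $\G$ is constant on $[a,b]$, so assume that $\G$ is continuous. If $u$ is not a chord length, then $\G(x+u)-\G(x)$ has a fixed strict sign on $[a,b-u]$. The set in question thus splits, according to this sign, into two open sets $U_+$ and $U_-$.

Suppose that $u_0\in U_+$, and let $m=\lfloor d/s\rfloor\ge2$. Since $u_0>s/2$, the set $U_+$ maps injectively into the circle $\R/u_0\Z$. If $m|U_+|>u_0$, then by (F6) its $m$-fold sumset is the whole circle. Consequently,
\[
d=u_1+\dots+u_m+lu_0
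\]
for some $u_1,\dots,u_m\in U_+$ and $l\in\Z$. Here $l>0$, because $u_1+\dots+u_m<ms\le d$. We can therefore walk from $a$ to $b$ in steps from $U_+$, each of which strictly increases $\G$. This contradicts $\G(a)=\G(b)$.

Hence $|U_+|\le s/m\le2s^2/d$. The same argument applies to $U_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}(b)]
We construct two signals that agree at the odd-indexed samples and lie at the two ends of a chord at each even-indexed sample.

Translate time so that $t_0=0$. The even-indexed and the odd-indexed points each have upper density $D^+(\T)/2$. Fix $\sigma$ with $\pi D^+(\T)/2<\sigma<\omega_m$. Apply (F4) to the odd-indexed points together with $0$. This gives $h_0\in\B_\sigma$ with $h_0(0)=1$ and $h_0(t_n)=0$ for odd $n$. Neither $\sigma$ nor $h_0$ depends on $\G$.

Let $\eps>0$ satisfy $J(\eps)<\infty$, and apply Lemma~\ref{lem:scales}. Put $L=24\pi/(\omega_m-\sigma)$ and
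\[
h(t)=\alpha\eps\,h_0(t)\prod_{k\ge0}\sinc\Big(\frac t{2^kL}\Big)^{q_k},
\]
where $\alpha\in(0,1)$ is chosen below. By \eqref{eq:sums}, $h\in\B_{\omega_m}$.

Let $I_0=\{|t|<2L\}$ and $I_k=\{2^kL\le|t|<2^{k+1}L\}$ for $k\ge1$. On $I_k$, we have $|h|\le C\alpha\eps e^{-q_k}$; for $k=0$, this uses $q_0\le24$. Since $q_k>2k$, it follows from \eqref{eq:Jlow} that
\[
\|h\|_2\le C\eps\le CJ(\eps).
\]
Let $k(n)$ be the index with $t_n\in I_{k(n)}$. Each $I_k$ contains at most $C2^k$ sampling points, so \eqref{eq:dk} gives
\[
\sum_n\frac{|h(t_n)|}{d_{k(n)}}\le C\alpha\sum_k2^ke^{-2k}.
\]
Fix $\alpha$, depending only on $\T$ and $\omega_m$, so that the right-hand side is less than $1/8$.

For each $n$, consider the values $\theta\in(1/2,1)$ for which $\theta|h(t_n)|$ is not a chord length on $[a_{k(n)},b_{k(n)}]$. By Lemma~\ref{lem:chord}, they form a set of measure at most $4|h(t_n)|/d_{k(n)}$. These measures sum to less than $1/2$, so some $\theta\in(1/2,1)$ avoids all of the sets. For this $\theta$, there are numbers $c_n\in[a_{k(n)},b_{k(n)}]$ with
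\[
\G(c_n)=\G(c_n+\theta h(t_n)).
\]
By \eqref{eq:sums}, $\sum_nc_n^2\le C\sum_k2^kx_k^2\le CJ(\eps)^2$.

Now (F4), applied to the even-indexed points, gives $f_1\in\PW$ with $f_1(t_n)=c_n$ for even $n$ and $\|f_1\|_2\le CJ(\eps)$. Put $f_2=f_1+\theta h$. Then \eqref{eq:same} holds, both norms are at most $CJ(\eps)$, and $|f_1(0)-f_2(0)|\ge\alpha\eps/2$. Thus $\mathcal{A}(R)\ge\alpha\eps/2$ whenever $J(\eps)\le R/C$. Taking the supremum over such $\eps$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\G$ be continuous on $[-\lambda,\lambda]$. By (F1), signals of norm at most $R=\lambda\sqrt{\pi/\omega_m}$ stay in this interval. We may therefore redefine $\G$ outside it so that it is continuous on $\R$, without changing $\mathcal{A}(R)$ or the failure of \eqref{eq:star}.

Since \eqref{eq:star} fails, $r(x)>0$ for all $x>0$, and $J(\eps)<\infty$ for $\eps\le\min(1,r(1))$. By dominated convergence, $J(\eps)\to0$ as $\eps\to0$. Hence $\Psi$ is positive everywhere, and Theorem~\ref{thm:quant}(b) gives $\mathcal{A}(R)>0$.
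\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Interpolation is not available at high density. Instead, we build a bandlimited staircase whose steps lie inside flat pieces of $\G$, and perturb it by a signal that vanishes at the samples between the steps.

Apply Lemma~\ref{lem:scales} with $\eps=\min(1,r(1))$. Put $c_k=(a_k+b_k)/2$ and $\delta=\omega_m/(8\pi)$. For $i\ge1$, define the transition zone
\[
Z_i=\{t:\ \big||t|-2^i\big|<q_i/\delta\}.
\]
It contains at most $Cq_i$ sampling points. By \eqref{eq:sums}, $\sum_k|c_k|<\infty$ and $q_k=o(2^k)$. Using also \eqref{eq:dk}, we can fix $k_0$ so large that the following hold, with $Z=\bigcup_{i>k_0}Z_i$:
\begin{enumerate}
\item[(i)] for $k\ge k_0$, $\G$ is constant on $[a_k,b_k]$, $d_k\ge4e^{-q_k}$, and $q_k/\delta\le2^{k-1}$;
\item[(ii)] $8\pi\sum_{i>k_0}|c_{i-1}-c_i|\le1$;
\item[(iii)] both $2\pi\sum_{k\ge k_0}2^{-k}q_k$ and $\pi\sum_{t_n\in Z}1/|t_n|$ are at most $\omega_m/4$.
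\end{enumerate}
Constancy in (i) follows from monotonicity near zero, since $x_k\to0$. The second sum in (iii) is at most $C\sum_{i>k_0}2^{-i}q_i$.

In this proof, let $I_{k_0}=\{|t|<2^{k_0+1}\}$ and $I_k=\{2^k\le|t|<2^{k+1}\}$ for $k>k_0$. Define
\begin{align*}
\chi(t)&=\prod_{k\ge k_0}\sinc(t/2^{k-1})^{q_k},\\
\psi_i(t)&=\kappa_i\big[\sinc(\delta t)\,\sinc(\delta t/q_i)^{q_i}\,\chi(t)\big]^2,
\end{align*}
where $\kappa_i$ is chosen so that $\int\psi_i=1$. By (iii), $\chi\in\B_{\omega_m/4}$ and $\psi_i\in\B_{\omega_m}$. The function $\psi_i/\kappa_i$ has maximum $1$ at zero, so (F1) gives $\psi_i(t)/\kappa_i\ge1-\omega_m|t|$. Hence $\kappa_i\le\omega_m$.

Let $\mathbf{1}_i$ be the indicator function of $(-2^i,2^i)$. We claim that, for $i>k_0$, $k\ge k_0$, and $t\in I_k\setminus Z_i$,
\begin{equation}
|(\mathbf{1}_i*\psi_i)(t)-\mathbf{1}_i(t)|\le8\pi e^{-q_k}.
\label{eq:step}
\end{equation}
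The left-hand side is at most the integral of $\psi_i(y)$ over $|y|\ge\big||t|-2^i\big|$. If $k>i$, then $|y|\ge2^{k-1}$ on this region, so $|\chi(y)|\le e^{-q_k}$. If $k\le i$, then $|y|\ge q_i/\delta$, so $|\sinc(\delta y/q_i)|^{q_i}\le e^{-q_i}\le e^{-q_k}$. Since $\kappa_i\int\sinc(\delta y)^2\dd y\le\omega_m/\delta=8\pi$, the claim follows.

Now set
\[
f=\sum_{i>k_0}(c_{i-1}-c_i)\,\mathbf{1}_i*\psi_i .
\]
The series converges uniformly, so $f\in\B_{\omega_m}$. Without the convolutions, it would telescope to $c_k$ on $I_k$. By \eqref{eq:step} and (ii),
\begin{equation}
|f(t)-c_k|\le e^{-q_k},\qquad t\in I_k\setminus Z.
\label{eq:plateau}
\end{equation}
For $k>k_0$, the block $I_k$ meets only the zones $Z_k$ and $Z_{k+1}$. For these two indices, the left-hand side of \eqref{eq:step} is still at most $1$. Hence $|f|\le5x_{k-1}+e^{-2k}$ on all of $I_k$, and \eqref{eq:sums} shows that $f\in\PW$.

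Finally, let
\[
h(t)=e^{-q_{k_0}}\chi(t)\prod_{t_n\in Z}\sinc(t/t_n).
\]
By (iii), $h\in\B_{\omega_m}$. We have $h(0)\ne0$ and $|h|\le e^{-q_k}$ on $I_k$, so $h$ is a nonzero element of $\PW$. If $t_n\in Z$, then $h(t_n)=0$. If $t_n\in I_k\setminus Z$, then \eqref{eq:plateau} and (i) place both $f(t_n)$ and $f(t_n)+h(t_n)$ in $[a_k,b_k]$, where $\G$ is constant. Thus $f$ and $f+h$ satisfy \eqref{eq:same}.
\end{proof}

\medskip
\noindent\emph{Sufficient Part:}
We show that a bandlimited function must exceed small levels on large sets, and then that its samples must do the same.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
To prove \eqref{eq:sorted}, normalize so that $\|h\|_\infty=1$. For $s>0$, let
\[
\mu(s)=|\{t:\ |h(t)|>e^{-s}\}|\in(0,\infty).
\]

\emph{Step 1: level sets on the line.}
Let $|h(t_*)|=1$. Since $h$ is real, $h'(t_*)=0$, and so $\log|h(t_*+\mathrm{j}y)|=O(y^2)$. Apply (F2) to $h(t_*+\cdot)$, divide by $y$, and let $y\downarrow0$. Monotone convergence gives
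\[
\int_\R\log\frac1{|h(t_*+t)|}\,\frac{\mathrm{d}t}{t^2}\le\pi\omega_m .
\]
The logarithm equals the measure of $\{s>0:|h(t_*+t)|\le e^{-s}\}$. Moreover, the integral of $t^{-2}$ over the complement of a set of measure $\mu$ is at least $4/\mu$. Exchanging the order of integration, we obtain
\begin{equation}
\int_0^\infty\frac{\mathrm{d}s}{\mu(s)}\le\frac{\pi\omega_m}4 .
\label{eq:mu}
\end{equation}

\emph{Step 2: from the line to the samples.}
Fix $\delta>0$ with $\omega_m+\delta<\pi D^-(\T)$. Let $K$ be the constant in (F3) for $\sigma=\omega_m+\delta$, and put $\gamma=\delta/(2e^2)$. For an integer $m\ge1$, let $S_m$ be the finite set of points $t_n$ with $|h(t_n)|>e^{-3m}$. We claim that
\begin{equation}
|\{t:\ |h(t)|>Ke^{-m}\}|\le6\,\#S_m/\gamma .
\label{eq:transfer}
\end{equation}
As in the Boutroux--Cartan lemma \cite{boas}, we discard the points near which $S_m$ is crowded. By (F5), it suffices to prove $|h(t)|\le Ke^{-m}$ at each $t$ such that
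\[
\#(S_m\cap[t-\rho,t+\rho])\le\gamma\rho\quad\text{for all }\rho>0 .
\]

Fix such a $t$. Let $t+y_1,\dots,t+y_l$ be the points of $S_m$ at distance at most $m/\gamma$ from $t$, in order of increasing distance. Then $l\le m$ and $|y_i|\ge i/\gamma$. We insert zeros at these points into the window of Helms and Thomas \cite{helms}:
\[
\phi(y)=\Big(\frac{\sin(\delta y/m)}{\delta y/m}\Big)^m\prod_{i=1}^l\Big(1-\frac y{y_i}\Big).
\]
This function lies in $\B_\delta$, and $\phi(0)=1$. Using $m!\ge(m/e)^m$, we find
\[
\prod_{i=1}^l\Big|1-\frac y{y_i}\Big|\le\prod_{i=1}^m\frac{i+\gamma|y|}{i}\le e^m\Big(1+\frac{\gamma|y|}m\Big)^m .
\]
For $|y|\le m/\gamma$, this gives $|\phi(y)|\le(2e)^m\le e^{2m}$. For $|y|>m/\gamma$, it gives $|\phi(y)|\le(2e\gamma/\delta)^m=e^{-m}$.

Consider $H=h\,\phi(\cdot-t)\in\B_{\omega_m+\delta}$. If $|t_n-t|>m/\gamma$, then $|H(t_n)|\le e^{-m}$. If $|t_n-t|\le m/\gamma$, then either $t_n\in S_m$ and $H(t_n)=0$, or else $|H(t_n)|\le e^{-3m}e^{2m}$. By (F3), $|h(t)|=|H(t)|\le Ke^{-m}$. This proves \eqref{eq:transfer}.

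\emph{Step 3: summation.}
Let $s_k=\log(1/h^*_{2^k})\in[0,\infty]$. Suppose that $0<s<s_k/3-1-\log K$, and take $m=\lceil s+\log K\rceil$. Then $3m<s_k$, so $\#S_m<2^k$. Also, $Ke^{-m}\le e^{-s}$. Hence \eqref{eq:transfer} gives $\mu(s)\le6\cdot2^k/\gamma$. Together with \eqref{eq:mu}, this yields
\begin{align*}
&\sum_{k\ge0}2^{-k}\max\Big(\frac{s_k}3-1-\log K,\,0\Big)\\
&\quad\le\int_0^\infty\sum_{k:\,2^k\ge\gamma\mu(s)/6}2^{-k}\dd s\\
&\quad\le\int_0^\infty\frac{12\dd s}{\gamma\mu(s)}\le\frac{3\pi\omega_m}\gamma .
\end{align*}
Thus \eqref{eq:sorted} holds with $C_0=9\pi\omega_m/\gamma+6(1+\log K)$.

\emph{Step 4: proof of \eqref{eq:key}.}
We drop the normalization and write $s_k=\log(\|h\|_\infty/h^*_{2^k})\ge0$. Let $x_k$ be the $2^k$th largest entry of $\mathbf{z}$. Then $x_k\downarrow0$, and $\sum_{k\ge0}2^kx_k^2\le2\|\mathbf{z}\|_2^2$ by Cauchy condensation.

If $x>x_k$, fewer than $2^k$ indices satisfy $z_n>x$. Hence fewer than $2^k$ indices satisfy $|h(t_n)|>\varrho(x)$, which means that
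\[
\varrho(x)\ge h^*_{2^k}=e^{-s_k}\|h\|_\infty .
\]
The integrand of $J_\varrho(e^{-C_0}\|h\|_\infty)$ is therefore at most $\sqrt{s_k}$ for $x>x_k$. It vanishes for $x>x_0$, because $s_0\le C_0$. By the Cauchy--Schwarz inequality, the integral is at most
\begin{align*}
\sum_{k\ge1}x_{k-1}\sqrt{s_k}
&\le\Big(\sum_{k\ge1}2^kx_{k-1}^2\Big)^{1/2}\Big(\sum_{k\ge1}2^{-k}s_k\Big)^{1/2}\\
&\le2\sqrt{C_0}\,\|\mathbf{z}\|_2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:quant}(a) and \ref{thm:main}(a)]
Let $f_1\ne f_2$ satisfy \eqref{eq:same} and have norm at most $R$. Lemma~\ref{lem:key} applies with $h=f_1-f_2$, $\varrho=r$, and $\mathbf{z}$ as in \eqref{eq:z}. It gives
\[
J\big(e^{-C_0}\|f_1-f_2\|_\infty\big)\le CR,
\]
and hence $\|f_1-f_2\|_\infty\le e^{C_0}\Psi(CR)$. This proves Theorem~\ref{thm:quant}(a).

For every $\eps>0$,
\[
\sqrt{\log_+(1/r)}\le\sqrt{\log_+(\eps/r)}+\sqrt{\log_+(1/\eps)} .
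\]
So \eqref{eq:star} implies $J(\eps)=\infty$ for all $\eps>0$, and then no such pair $f_1,f_2$ exists for any $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Near zero, $x^2/2\le\G(x)\le2x^2$. For small $x>0$, this gives $\G(0)\le\G(x/2)\le\G(-x)$. By continuity, $\G(a)=\G(x/2)$ for some $a\in[-x,0]$. Thus $r(x)\ge x/2$, and \eqref{eq:star} fails.

Now let $\OF^->2$, and let $f_1,f_2\in\PW$ satisfy \eqref{eq:same}. The function $h=f_1^2-f_2^2$ lies in $L^2(\R)\cap\B_{2\omega_m}$. Whenever $z_n\le x$,
\[
|h(t_n)|\le\varrho(x):=2xe^{-1/x^2}.
\]
For every $\eps>0$, the integrand of $J_\varrho(\eps)$ is at least $1/x$ on $(0,\eps/2)$, so $J_\varrho(\eps)=\infty$. Lemma~\ref{lem:key}, with $2\omega_m$ in place of $\omega_m$, shows that $h=0$.

Since $f_1$ and $f_2$ are entire, either $f_1=f_2$ or $f_1=-f_2$. The equation $\G(a)=\G(-a)$ holds only for $a=0$. In the second case, all samples of $f_1$ therefore vanish, and (F3) gives $f_1=f_2=0$.
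\end{proof}

\begin{thebibliography}{99}
\bibitem{landau} H.~J. Landau and W.~L. Miranker, ``The recovery of distorted band-limited signals,'' \emph{J. Math. Anal. Appl.}, vol.~2, pp.~97--104, 1961.

\bibitem{bkr} A.~Bhandari, F.~Krahmer, and R.~Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~3827--3839, 2021.

\bibitem{bk} A.~Bhandari and F.~Krahmer, ``On identifiability in unlimited sampling,'' in \emph{Proc. Int. Conf. Sampling Theory and Applications}, 2019.

\bibitem{ro} E.~Romanov and O.~Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~8, pp.~1167--1171, 2019.

\bibitem{ame} E.~Azar, S.~Mulleti, and Y.~C. Eldar, ``Robust unlimited sampling beyond modulo,'' arXiv:2206.14656, 2022. Journal version: ``Unlimited sampling beyond modulo,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~74, 101715, 2025.

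\bibitem{rs} J.~L. Romero and I.~Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.

\bibitem{alharbi} W.~Alharbi, D.~Freeman, D.~Ghoreishi, B.~Johnson, and N.~L. Randrianarivony, ``Declipping and the recovery of vectors from saturated measurements,'' arXiv:2402.03237, 2024.

\bibitem{abdalla} P.~Abdalla, D.~Freeman, J.~P.~G. Ramos, and M.~A. Taylor, ``On sharp stable recovery from clipped and folded measurements,'' arXiv:2506.20054, 2025.

\bibitem{thakur} G.~Thakur, ``Reconstruction of bandlimited functions from unsigned samples,'' \emph{J. Fourier Anal. Appl.}, vol.~17, pp.~720--732, 2011.

\bibitem{thao} N.~T. Thao and M.~Vetterli, ``Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates,'' \emph{IEEE Trans. Signal Process.}, vol.~42, no.~3, pp.~519--531, 1994.

\bibitem{levinson} N.~Levinson, \emph{Gap and Density Theorems}. Amer. Math. Soc., 1940.

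\bibitem{koosis} P.~Koosis, \emph{The Logarithmic Integral I}. Cambridge Univ. Press, 1988.

\bibitem{ingham} A.~E. Ingham, ``A note on Fourier transforms,'' \emph{J. London Math. Soc.}, vol.~9, pp.~29--32, 1934.

\bibitem{bce} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, pp.~345--356, 2006.

\bibitem{hopf} H.~Hopf, ``\"Uber die Sehnen ebener Kontinuen und die Schleifen geschlossener Wege,'' \emph{Comment. Math. Helv.}, vol.~9, pp.~303--319, 1937.

\bibitem{boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{beurling} A.~Beurling, \emph{The Collected Works of Arne Beurling, Vol.~2: Harmonic Analysis}. Birkh\"auser, 1989.

\bibitem{ou} A.~Olevskii and A.~Ulanovskii, \emph{Functions with Disconnected Spectrum: Sampling, Interpolation, Translates}. Amer. Math. Soc., 2016.

\bibitem{rudin} W.~Rudin, \emph{Real and Complex Analysis}, 3rd~ed. McGraw-Hill, 1987.

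\bibitem{raikov} D.~A. Raikov, ``On the addition of point-sets in the sense of Schnirelmann,'' \emph{Mat. Sbornik}, vol.~5(47), pp.~425--440, 1939.

\bibitem{helms} H.~D. Helms and J.~B. Thomas, ``Truncation error of sampling-theorem expansions,'' \emph{Proc. IRE}, vol.~50, pp.~179--184, 1962.
\end{thebibliography}
\end{document}
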